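\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Finer Chunks at a Fixed Timer:\\ A Short Proof of the Sub-Splitting Theorem for Chunk-LRU}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cache that stores videos in chunks fetches less unwatched content when the chunks are small. Maggi, Gkatzikis, Paschos and Leguay proved that, under a monotonicity condition on the miss traffic, refining the chunks of their chunk-LRU policy strictly lowers the core network traffic. Their model uses Che's approximation, videos of equal size that share one split, and viewers who watch from the start until they leave. We give a simpler proof in the same model. A split is described by the map that sends each instant of a video to the start of its chunk, and the theorem follows from the pointwise order of these maps. The proof needs no comparison of Riemann sums and no induction, and it covers infinitesimal chunks without a limit. It uses the condition only at the characteristic time of the coarser split. An explicit example shows that the condition cannot be dropped.
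\end{abstract}

\section{Introduction}

Many viewers leave a video before its end, so its opening is more valuable to a cache than its tail. The \emph{chunk-LRU} policy of Maggi, Gkatzikis, Paschos and Leguay \cite{maggi} exploits this. It never stores the tail, cuts the rest into chunks, and evicts the least recently used (LRU) chunk first.

The main theorem on chunk-LRU \cite[Theorem~2]{maggi} says that, under Che's approximation and a monotonicity condition, adding cuts lowers the traffic on the core network. The difficulty is that new cuts change both the request rates and the time for which the cache keeps a chunk. In this paper we ask: \emph{what happens if we add the cuts but keep that time fixed?} The finer split then needs no more space and, by the condition, generates less traffic. Any spare space lets it keep chunks longer, which can only help.

\subsection{Related Work}

The characteristic time approximation of LRU goes back to Fagin \cite{fagin} and to Che, Tung and Wang \cite{che}. We use the form of Fricker, Robert and Roberts \cite{fricker}, which Roberts and Sbihi \cite{roberts} applied to chunks. That occupancy rises and misses fall as items are kept longer is classical in the working-set model \cite{denning}. Later work on partial caching includes coded delivery under retention rates \cite{yang} and an LRU variant that admits one chunk per request \cite{friedlander}.

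The closest work is the proof in \cite{maggi}, the only earlier one we know. It writes occupancy and traffic as Riemann sums and invokes, for each, the behavior of such sums under refinement. It appeals to an induction to place the characteristic time of every split between two extreme values. It then compares the characteristic times of the two splits and applies the condition at that of the finer one.

That proof is already short, and ours rests on the same elementary monotonicity properties, whose use here is due to \cite{maggi}. Writing a Riemann sum as the integral of a step function is also standard. Our simplification is to obtain all the intermediate steps from one chain of inequalities at one fixed time.

\subsection{Main contributions}

All of the following hold in the model of Sections~\ref{sec:model} and~\ref{sec:perf}, which is that of \cite{maggi}.
\begin{itemize}
\item We prove the sub-splitting theorem at full strength, using no result of \cite{maggi}. The same lines prove its companion for infinitesimal chunks \cite[Corollary~3]{maggi}.
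\item We show that the condition is needed at a single time, which does not depend on the sub-split.
\item We give an example in which the condition fails and an extra cut increases the traffic.
\end{itemize}
For completeness, Section~\ref{sec:static} treats the other theorem of \cite{maggi}, on static caching, by a classical argument for which we claim no novelty.

\section{System Model}\label{sec:model}

A cache of size $C>0$ serves a catalog of $M$ videos. Video $i$ has size $S_i$, and each request is for it with probability $p_i>0$, independently of the other requests. Positions in a video are normalized to $[0,1]$. The \emph{audience retention rate} $R_i(\tau)$ is the probability that a viewer of video $i$ watches position $\tau$.

In the \emph{viewing abandonment model}, a viewer starts at $0$ and leaves at a random position that has a density. Each $R_i$ is then continuous and non-increasing, with $R_i(0)=1$.

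\section{Limits of Static Partial Caching}\label{sec:static}

A static allocation $\boldsymbol Y$ stores a measurable part $Y_i\subseteq[0,1]$ of each video, with $\sum_i S_i|Y_i|=C$. Its traffic per request is
\[
B(\boldsymbol Y)=\sum_{i=1}^M S_i\int_{[0,1]\setminus Y_i}p_iR_i(\tau)\,d\tau .
\]
Here the $R_i$ need only be measurable.

\begin{theorem}[{\cite[Theorem~1]{maggi}}]\label{th:static}
Suppose that $\mu$ is such that the sets $Y_i^*=\{\tau: p_iR_i(\tau)\ge\mu\}$ satisfy $\sum_iS_i|Y_i^*|=C$. Then $\boldsymbol Y^*$ minimizes $B$, and it is the only minimizer up to null sets.
\end{theorem}

The proof in \cite{maggi} uses rearrangement and convex programming. The Appendix gives instead the exchange argument of the Neyman--Pearson lemma, also known as the bathtub principle \cite[Theorem~1.14]{lieb}.

\section{Chunk-LRU for Decreasing Retention Rates}

\subsection{Performance under Che's Approximation}\label{sec:perf}

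From now on the viewing abandonment model holds and all videos have size $S$. Fix $\nu\in[\frac{C}{MS},1]$; the tail $[\nu,1]$ is never cached. A \emph{split} $\mathbf x$ is a set of cuts $0=x_0<\dots<x_N=\nu$, common to all videos. A \emph{sub-split} of $\mathbf x$ is a split that strictly contains it.

The \emph{start map} of $\mathbf x$ is the function on $[0,\nu)$ given by
\[
a(\tau)=x_{k-1}\qquad\text{for }x_{k-1}\le\tau<x_k .
\]
The split with one chunk has start map $0$. The \emph{infinitesimal split} has start map $\id(\tau)=\tau$.

A chunk is requested whenever a viewer reaches its start, so position $\tau$ of video $i$ is requested at rate $p_iR_i(a(\tau))$. Suppose that each chunk is kept for a time $s$ after its last request, and put
\[
\xi(\tau,s)=\sum_{i=1}^M p_iR_i(\tau)\,e^{-p_iR_i(\tau)s}.
\]
The mean occupancy and the traffic per request are
\begin{align}
K(a,s)&=S\int_0^\nu\sum_{i=1}^M\bigl(1-e^{-p_iR_i(a(\tau))s}\bigr)\,d\tau,\label{eq:K}\\
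L(a,s)&=S\int_0^\nu\xi(a(\tau),s)\,d\tau+T,\label{eq:L}
\end{align}
where $T=S\sum_ip_i\int_\nu^1R_i(\tau)\,d\tau$ is the traffic of the tails. By inspection, $K$ is strictly increasing in $s$ and $L$ is non-increasing in $s$.

Che's approximation defines the \emph{characteristic time} $t_C(a)$ and the traffic of chunk-LRU by
\begin{equation}\label{eq:che}
K(a,t_C(a))=C,\qquad B_{\mathrm{cLRU}}(\mathbf x,\nu)=L(a,t_C(a)).
\end{equation}
Since $a=x_{k-1}$ on an interval of length $x_k-x_{k-1}$, these are exactly equations (8) and (9) of \cite{maggi}. The two extreme times of that paper are $\underline t_C=t_C(0)$ and $\overline t_C=t_C(\id)$.

\begin{remark}
As in \cite{maggi}, the root $\overline t_C$ is taken to exist. Every split then has a characteristic time, because $K(a,\cdot)$ is continuous, vanishes at $0$, and is at least $K(\id,\cdot)$. At the endpoint $\nu=\frac{C}{MS}$ there are no finite roots. If they are read as $\infty$, then $\xi$ vanishes and condition (i) below fails, so no case of the original theorem is lost.
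\end{remark}

\subsection{Effect of Sub-Splitting}

We can now state the main result.

\begin{theorem}\label{th:main}
In the model of Section~\ref{sec:perf}, let $\mathbf x$ be a split with characteristic time $t$. Assume one of the following:
\begin{itemize}
\item[(i)] $\frac{\partial}{\partial\tau}\xi(\tau,s)<0$ for all $s\in[\underline t_C,\overline t_C]$ and $\tau\in[0,1]$;
\item[(ii)] $\xi(\cdot,t)$ is strictly decreasing on $[0,\nu]$.
\end{itemize}
If $\mathbf x'$ is a sub-split of $\mathbf x$, or is the infinitesimal split, then
\[
B_{\mathrm{cLRU}}(\mathbf x',\nu)<B_{\mathrm{cLRU}}(\mathbf x,\nu).
\]
\end{theorem}

With (i) and a sub-split, this is Theorem~2 of \cite{maggi}. With (i) and the infinitesimal split, it gives Corollary~3 there: the infinitesimal traffic, and hence its infimum over $\nu$, is a lower bound for the traffic of $\mathbf x$.

The proof shows that (i) implies (ii). The converse is false. Take
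\begin{equation}\label{eq:ex}
p_i=1/M,\qquad R_i(\tau)=1-\tau,\qquad \nu=1,
\end{equation}
with one chunk and $C=(1-e^{-1})MS$. Then $t=\underline t_C=M$, and $\xi(\tau,t)=(1-\tau)e^{-(1-\tau)}$ is strictly decreasing on $[0,1]$. Its derivative vanishes at $\tau=0$, so (i) fails.

\subsection{Need for a Condition}

Cutting a chunk makes its later part less often requested, and hence less often present. In a large cache this can outweigh the saving.

\begin{proposition}\label{prop:ex}
Assume \eqref{eq:ex} and $C=0.963\,MS$. Let $\mathbf x=\{0,\frac23,1\}$ and $\mathbf x'=\{0,\frac13,\frac23,1\}$. Then, with traffic defined by \eqref{eq:che},
\[
B_{\mathrm{cLRU}}(\mathbf x',1)>B_{\mathrm{cLRU}}(\mathbf x,1).
\]
\end{proposition}

\section{Conclusions}

Refining a split raises its start map. At the characteristic time of the coarser split, this one fact controls both the occupancy and, under the monotonicity condition, the traffic. Like the original theorem, the result concerns Che's approximation; we make no claim about the exact LRU process.

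\section{Appendix}

\subsection{Proof of Theorem \ref{th:static}}

\begin{proof}
Any allocation $\boldsymbol Y$ has the same total size as $\boldsymbol Y^*$, so
\[
B(\boldsymbol Y)-B(\boldsymbol Y^*)=\sum_iS_i\int_0^1(p_iR_i-\mu)(\mathbf 1_{Y_i^*}-\mathbf 1_{Y_i})\,d\tau .
\]
The integrand is non-negative, and it is positive on $Y_i\setminus Y_i^*$. Thus $\boldsymbol Y^*$ is optimal, and any minimizer is contained in it up to null sets. Having the same total size, the two agree up to null sets.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}
Let $a$ and $a'$ be the start maps of $\mathbf x$ and $\mathbf x'$. Adding cuts can only move the start of the chunk containing $\tau$ towards $\tau$. Hence $0\le a\le a'\le\id$, with $a<a'$ on an interval to the right of any new cut. As the $R_i$ are non-increasing, \eqref{eq:K} gives
\[
K(0,t)\ \ge\ K(a,t)=C\ \ge\ K(a',t)\ \ge\ K(\id,t).
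\]
Since $K$ is strictly increasing in time, this says that $t\in[\underline t_C,\overline t_C]$ and $t\le t_C(a')$. In particular (i) implies (ii). By (ii), $\xi(a'(\tau),t)\le\xi(a(\tau),t)$ for all $\tau$, strictly on an interval. Since $L$ is non-increasing in time,
\[
L(a',t_C(a'))\ \le\ L(a',t)\ <\ L(a,t),
\]
which by \eqref{eq:che} is the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ex}}

\begin{proof}
Let $t$ and $t'$ be the two characteristic times, and put $w=e^{-t/(3M)}$ and $v=e^{-t'/(3M)}$. The equations $K=C$ read
\[
2w^3+w=0.111,\qquad v^3+v^2+v=0.111 .
\]
So $w<0.111$ and $v=0.1$. By \eqref{eq:L},
\begin{align*}
\tfrac9S B_{\mathrm{cLRU}}(\mathbf x,1)&=6w^3+w=0.111+4w^3<0.117,\\
\tfrac9S B_{\mathrm{cLRU}}(\mathbf x',1)&=3v^3+2v^2+v=0.123 .\qedhere
\end{align*}
\end{proof}

\end{document}
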